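\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the compression of invariant directions in neural nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-hidden layer ReLU network trained by gradient flow on $p$ Gaussian points in dimension $d$, with labels that depend on only $d_\parallel<d$ coordinates. Paccolat, Petrini, Geiger, Tyloo and Wyart argued that, from a vanishing initialization, the informative weights outgrow the others by a factor $\Lambda\sim\sqrt p$. Their derivation treats $d_\parallel=1$ and rests on an ansatz whose consistency is checked numerically. We give a short proof of this law, with matching upper and lower bounds, for every $d_\parallel$ and with no assumption on the regularity of the boundary between labels. The main observation is that the uninformative weights of a neuron act as a random bias, and cost more norm than a true bias does. It leads to one quadratic inequality from which both bounds follow, without solving the dynamics or locating its fixed points. For the stripe model we also obtain the limit law of the amplification factor at each stable fixed point, and show that the condition previously checked numerically always holds there.
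\end{abstract}

\section{Introduction and related works}

Learning in high dimension is possible only when the task has structure. The simplest structure is a linear invariance, in which the label ignores some directions of the input. An isotropic kernel treats these directions like the others. A network whose first layer moves during training can instead learn to discard them, and one would like to know how well it does so with $p$ examples.

Paccolat, Petrini, Geiger, Tyloo and Wyart \cite{PPGTW} gave a quantitative answer for wide networks with a vanishing initialization. By the time the network starts to fit the data, the ratio $\Lambda$ between informative and uninformative weights is of order $\sqrt p$. This compression law is the central analytical result of their paper.

They derive it for the \emph{stripe model}, where the label depends on one coordinate. They first integrate over the data to get explicit equations for one neuron. They then postulate fixed points on the informative axis, solve the equations there, check a consistency condition numerically, and add the sample noise. The passage to the whole network and to several informative directions is supported by analogy and by simulations. It is natural to look for an argument that needs none of these steps.

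\subsection{Our contribution}

In Section~\ref{sec:main} we prove the compression law (Theorem~\ref{thm:main}) for the architecture, loss, initialization and limits of \cite{PPGTW}. It covers their stripe and cylinder models, and more generally every measurable label function with equiprobable classes. The proof follows one scalar, the growth rate $Q$ of the norm of the weights. Let $m_p$ be the largest rate available to a network with no uninformative weights. We show that: (i) if the uninformative weights have relative size $r$, then $Q\le m_p-m_pr^2/2+\mathcal O(r/\sqrt p)$. (ii) Sample noise allows $Q$ to exceed $m_p$ by an amount of order $1/p$. (iii) Training drives $Q$ to its maximum. Together these facts force $r$ to be of order $1/\sqrt p$.

Section~\ref{sec:stripe}, which is not needed for this proof, recovers the finer statements of \cite{PPGTW} on the stripe model. (iv) A fixed point that is stable along the informative axis is stable in all other directions. (v) Near any such point, the amplification factor of a neuron reaches its plateau in a time $\mathcal O(\log p)$, and we give the limit law of this plateau.

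Like the derivation in \cite{PPGTW}, our results concern the \emph{compressing regime}, which lasts until training points start to drop out of the hinge loss. That paper also observes numerically that compression persists afterwards. It further predicts learning curve exponents, from the scaling arguments of \cite{PSW} and the assumption that compression is the main benefit of feature learning. We do not prove those observations and predictions.

\subsection{Related works}

Maennel, Bousquet and Gelly \cite{MBG} showed that small neurons climb the correlation between their activity and the labels, and grow at a rate set by this correlation. This early alignment is analyzed rigorously in \cite{BF1,KH,TK}. In particular, Tsoy and Konstantinov \cite{TK} prove for a smoothed ReLU that the neurons at the global extrema dominate. Our step (iii) is an elementary version of this fact. It combines the familiar monotonicity of normalized objectives along homogeneous gradient flows \cite{LL,KH} with the idea that a wide initialization covers all directions \cite{CB}. Boursier and Flammarion \cite{BF2} bound the sample noise in the gradient of the correlation uniformly, and deduce that its empirical critical points approach the population ones.

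Mousavi-Hosseini et al.\ \cite{MH} use Stein's lemma to bound the uninformative weights from above, for online SGD with weight decay. Hajjar and Chizat \cite{HC} give informal and numerical evidence of alignment for unregularized networks without biases. Averaging over irrelevant coordinates serves to identify optimal neurons for a particular dataset in \cite{MBJN}. Resampling unused Gaussian coordinates and absorbing them in the biases, as we do in step (i), is also used to analyze an agnostic learning algorithm in \cite{PTAS}. What we add is that this operation lowers the norm by a definite amount, which can be balanced against the sample noise. We know of no earlier proof of the two-sided law $\Lambda\sim\sqrt p$.

\section{General considerations on the model}

\subsection{Data and learning algorithm}

The training points $x^1,\dots,x^p$ are independent with law $\mathcal N(0,I_d)$. We write $x=(x_\parallel,x_\perp)\in\R^{d_\parallel}\times\R^{d_\perp}$, where $d_\parallel,d_\perp\ge1$ are fixed. The labels are $y^\mu=y(x^\mu_\parallel)$, for a measurable function $y$ with values $\pm1$.

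Let $X=(x,\sqrt d)$ and $\sigma(a)=\sqrt2\,a_+$. The network is
\[
f(x)=\frac1h\sum_{n=1}^h\beta_n\,\sigma\Big(\frac{\omega_n\cdot x}{\sqrt d}+b_n\Big)
=\frac1\tau\sum_{n=1}^h\beta_n\,(w_n\cdot X)_+,
\]
where $w_n=(\omega_{n,\parallel},\omega_{n,\perp},b_n)$ and $\tau=h\sqrt{d/2}$. We denote a neuron by $W_n=(\beta_n,w_n)$ and the vector of all weights by $W$. Norms are Euclidean. The weights start as independent standard normal variables and follow the hinge loss dynamics
\[
\dot W=\frac1p\sum_{\mu=1}^p y^\mu\,\nabla_W f(x^\mu)\,\one[y^\mu F(x^\mu)<1],
\qquad F=\alpha(f-f_0),
\]
where $f_0$ is the initial network. The feature regime of \cite{PPGTW} is the limit $h\to\infty$, $\alpha\to0$.

The compressing regime ends at the first time $t^\star$ at which a margin $y^\mu F(x^\mu)$ reaches one. \emph{From now on time is measured in units of $\tau$.} For $t<t^\star$ the dynamics is exactly
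\begin{equation}\label{eq:flow}
\dot\beta_n=G_p(w_n),\qquad \dot w_n=\beta_n\nabla G_p(w_n),
\qquad\text{where}\quad G_p(w)=\frac1p\sum_{\mu=1}^p y^\mu\,(w\cdot X^\mu)_+ .
\end{equation}
As usual, a solution is an absolutely continuous path that satisfies \eqref{eq:flow} at almost every time, with any slope in $[0,1]$ allowed at a kink. Our results hold for every solution. The chain rule is valid along such paths, because the derivative of $w_n\cdot X^\mu$ vanishes at almost every time at which $w_n\cdot X^\mu=0$.

\subsection{Amplification factor and growth rate}

We define
\[
r_\parallel^2=\frac{\sum_n|\omega_{n,\parallel}|^2}{|W|^2},\qquad
r_\perp^2=\frac{\sum_n|\omega_{n,\perp}|^2}{|W|^2},\qquad
\Lambda=\sqrt{\frac{d_\perp}{d_\parallel}}\,\frac{r_\parallel}{r_\perp},\qquad
Q(W)=\frac{2\sum_n\beta_nG_p(w_n)}{|W|^2}.
\]
Here $\Lambda$ is the global amplification factor of \cite{PPGTW}, and $Q$ will turn out to be the growth rate of $|W|$. These definitions apply to any set of neurons. For the single neuron $n$, the factor $\Lambda$ is written $\lambda_n$. Note that $Q(W)$ is the average of the $Q(W_n)$ with weights $|W_n|^2/|W|^2$.

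Let $G(w)=\E[y\,(w\cdot X)_+]$, and let $V=\{w:\omega_\perp=0\}$ be the informative subspace. We set
\[
M_p=\max_{|w|=1}|G_p(w)|,\qquad
m_p=\max_{w\in V,\,|w|=1}|G_p(w)|,\qquad
m=\max_{w\in V,\,|w|=1}|G(w)|.
\]
Since $2|\beta||w|\le\beta^2+|w|^2$, we have $|Q|\le M_p$, and a suitable single neuron has $Q=M_p$. In the same way, $|Q|\le m_p$ when all the $w_n$ lie in $V$.

Our only assumption on the labels is that some neuron does better than a constant one:
\begin{equation}\label{eq:H}
\Delta:=m-\sqrt d\,|\E y|>0. \tag{H}
\end{equation}
It holds whenever the classes are equiprobable, as in the stripe and cylinder models simulated in \cite{PPGTW}, and also whenever $\E[yx]\neq0$. Without it the compression law can fail. These facts are checked in Appendix~\ref{app:H}.

\subsection{Sample noise}

The symbols $\mathcal O_P$ and $o_P$ denote orders of magnitude in probability as $p\to\infty$. We use one external result, the uniform central limit theorem for half-spaces \cite[Theorems 2.5.2 and 2.6.7, Lemma 2.6.18]{VW}. For a square-integrable function $\phi$, it states that the functions $\phi_w(x)=\phi(x)\one[w\cdot X>0]$ form a Donsker class. In particular, the process $p^{-1/2}\sum_\mu(\phi_w(x^\mu)-\E\phi_w)$ has supremum norm $\mathcal O_P(1)$, and is asymptotically equicontinuous for the $L^2$ distance between the $\phi_w$.

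We apply it to the coordinates of $\phi=yX$. The map $w\mapsto\phi_w$ is uniformly continuous from the unit sphere to $L^2$, by dominated convergence. The noise $N_p=\nabla G_p-\nabla G$ therefore satisfies
\begin{equation}\label{eq:noise}
\eta:=\sup_{w\ne0}|N_p(w)|=\mathcal O_P(p^{-1/2}),
\qquad
\sup_{|v|=1,\ |w-v|\le\rho_p}|N_p(w)-N_p(v)|=o_P(p^{-1/2})
\end{equation}
for every sequence $\rho_p\to0$. These suprema may include all choices of slopes at the kinks. Indeed, almost surely no hyperplane contains more than $d$ training points, so the choice changes $N_p$ by at most $d\max_\mu|X^\mu|/p=o_P(p^{-1/2})$.

It follows that $G_p-G$ is $\eta$-Lipschitz. As it vanishes at the origin, $|m_p-m|\le\eta$.

\section{Amplification effect}\label{sec:main}

\begin{theorem}[Compression law]\label{thm:main}
Assume \eqref{eq:H} and let $\varepsilon\in(0,1)$. There are constants $C$ and $p_0$, depending only on $\varepsilon$, $d$ and $y$, with the following property. For every $p\ge p_0$ there are $h_0$ and $\alpha_0>0$ such that, if $h\ge h_0$ and $\alpha\le\alpha_0$, then with probability at least $1-\varepsilon$
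\[
\frac{\sqrt p}{C}\le\Lambda(t)\le C\sqrt p\qquad\text{for all }t\in[t^\star/2,\,t^\star].
\]
On the same event and at each of these times, the neurons with $\sqrt p/C\le\lambda_n\le C\sqrt p$ carry at least a fraction $1-\varepsilon$ of $|W|^2$. Moreover, $t^\star$ lies within a factor $1\pm\varepsilon$ of $\log(1/\alpha)/(2m)$.
\end{theorem}

The three lemmas below are the steps (i)--(iii) of the introduction. Only the last one involves the dynamics.

\subsection{Uninformative weights as a random bias}

\begin{lemma}\label{lem:bias}
Every set of neurons with $W\neq0$ satisfies
\begin{equation}\label{eq:key}
Q\le m_p-\tfrac12\,m_p\,r_\perp^2+3\eta\,r_\perp
\qquad\text{and}\qquad
Q\le\sqrt d\,|\E y|+\eta+2r_\parallel .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we take $|W|=1$. Let $\xi$ be an independent standard normal variable. To each $w=(\omega_\parallel,\omega_\perp,b)$ we associate
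\[
w^\xi=\big(\omega_\parallel,\ 0,\ b+\xi\,|\omega_\perp|/\sqrt d\big)\in V .
\]
Given $x_\parallel$, the variables $w\cdot X$ and $w^\xi\cdot X$ have the same law. Hence $G(w)=\E_\xi G(w^\xi)$. Since $d\ge2$, we also have
\[
\E_\xi|w^\xi|^2=|w|^2-\big(1-\tfrac1d\big)|\omega_\perp|^2\le|w|^2-\tfrac12|\omega_\perp|^2,
\qquad
\E_\xi|w-w^\xi|\le\tfrac32|\omega_\perp| .
\]
As $G_p-G$ is $\eta$-Lipschitz, $G_p(w)$ differs from $\E_\xi G_p(w^\xi)$ by at most $\frac32\eta|\omega_\perp|$. Therefore
\[
2\beta G_p(w)\le m_p\,\E_\xi\big(\beta^2+|w^\xi|^2\big)+3\eta|\beta||\omega_\perp|
\le m_p\big(\beta^2+|w|^2-\tfrac12|\omega_\perp|^2\big)+3\eta|\beta||\omega_\perp| .
\]
Summing over the neurons and using Cauchy--Schwarz gives the first inequality.

Next, setting $\omega_\parallel$ to zero changes $G(w)$ by at most $\E|\omega_\parallel\cdot x_\parallel|\le|\omega_\parallel|$. The activity of the resulting neuron is independent of the label and has mean at most $\sqrt d\,|w|$. Thus
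\begin{equation}\label{eq:par}
|G_p(w)|\le|\omega_\parallel|+\big(\sqrt d\,|\E y|+\eta\big)|w| .
\end{equation}
Multiplying by $2|\beta|$ and summing gives the second inequality.
\end{proof}

\subsection{Gain from the sample noise}

The best neuron of $V$ does not depend on the uninformative coordinates of the data. Its gradient in those directions is therefore conditionally Gaussian, and a small step along it raises the growth rate.

\begin{lemma}\label{lem:gap}
Assume \eqref{eq:H}. For every $\varepsilon>0$ there is $c>0$ such that, for all large $p$, we have $M_p\ge m_p+c/p$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $v$ be the lexicographically first unit vector of $V$ with $|G_p(v)|=m_p$. It is a function of the $x^\mu_\parallel$ alone. By \eqref{eq:par}, $|v_\parallel|\ge\Delta-2\eta$, so $|v_\parallel|\ge\Delta/2$ with probability tending to one.

Let $e$ be the unit vector along the uninformative coordinate $x_d$. By symmetry $e\cdot\nabla G(v)=0$. With slope zero at the kinks, we thus have
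\[
g:=e\cdot N_p(v)=\frac1p\sum_\mu y^\mu x_d^\mu\,\one[v\cdot X^\mu>0].
\]
Given the $x^\mu_\parallel$, the law of $g$ is $\mathcal N(0,D_p/p)$, where $D_p$ is the fraction of points with $v\cdot X^\mu>0$. Cauchy--Schwarz gives $m_p^2\le D_p\cdot\frac1p\sum_\mu|X^\mu|^2$. Since $\E|X|^2=2d$, we get $D_p\ge m^2/(3d)$ with probability tending to one. Hence there is $\kappa>0$ such that, for large $p$, we have $|g|\ge\kappa/\sqrt p$ with probability at least $1-\varepsilon/2$.

We test the vector $v+se$, where $s=\pm\theta/\sqrt p$ and $\theta=\kappa/(m+1/\Delta)$. The sign of $s$ is chosen so that $sg$ has the sign of $G_p(v)$. By \eqref{eq:noise}, the increment of $G_p-G$ from $v$ to $v+se$ is $sg+o_P(1/p)$. The increment of $G$ is $\E[y\,\psi(v\cdot X)]$, where $v$ is held fixed and
\[
\psi(a)=\E_\xi(a+s\xi)_+-a_+=\E_\xi(s\xi-|a|)_+\ge0,
\qquad \int_\R\psi(a)\,da=\frac{s^2}2 .
\]
When $|v_\parallel|\ge\Delta/2$, the Gaussian variable $v\cdot X$ has density at most $1/\Delta$. The increment of $G$ is then at most $s^2/(2\Delta)$ in absolute value. As $|v+se|\le1+s^2/2$, we obtain
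\[
M_p\Big(1+\frac{s^2}2\Big)\ge|G_p(v+se)|\ge m_p+|sg|-\frac{s^2}{2\Delta}-o_P(1/p).
\]
Lemma~\ref{lem:bias} gives $m_p\le M_p\le m_p+3\eta$, so $M_p=m+o_P(1)$. On the event $|g|\ge\kappa/\sqrt p$ it follows that
\[
p\,(M_p-m_p)\ge\theta\kappa-\frac{\theta^2}2\Big(m+\frac1\Delta\Big)-o_P(1)=\frac{\theta\kappa}2-o_P(1).
\]
We can therefore take $c=\theta\kappa/4$.
\end{proof}

\subsection{Selection of the fastest neurons}

\begin{lemma}\label{lem:flow}
Fix a training set with $M_p>0$. Then $Q(W(t))$ is nondecreasing on $[0,t^\star]$. As $h\to\infty$ and $\alpha\to0$, at any relative speed, we have in probability
\[
\frac{t^\star}{\log(1/\alpha)}\to\frac1{2M_p}
\qquad\text{and}\qquad Q\big(W(t^\star/2)\big)\to M_p .
\]
\end{lemma}

\begin{proof}
Let $L=\sum_n\beta_nG_p(w_n)$. From \eqref{eq:flow} we get $\dot L=|\dot W|^2$ and $W\cdot\dot W=2L$. Hence
\begin{equation}\label{eq:mono}
\frac{d}{dt}\log|W|=Q,
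\qquad
\dot Q=2\,\frac{|W|^2|\dot W|^2-(W\cdot\dot W)^2}{|W|^4}\ge0 .
\end{equation}
Since $Q$ is bounded, $W$ never vanishes. The neurons evolve independently, so \eqref{eq:mono} also holds for the weights $W_B$ of any set $B$ of neurons.

Fix $\delta\in(0,M_p/2)$, and let $B$ be the set of neurons with $Q(W_n(0))>M_p-\delta$. This condition defines a nonempty open set of initial values. By the law of large numbers, $|W_B(0)|^2/\tau$ and $|W(0)|^2/\tau$ tend to positive constants. The following bounds thus hold with probability tending to one as $h\to\infty$, with constants $K$ that do not depend on $h$, $\alpha$ or $t$. For $t\le t^\star$, \eqref{eq:mono} gives
\begin{equation}\label{eq:chain}
M_p\,t\ \ge\ t\,Q(W(t))\ \ge\ \log\frac{|W(t)|}{|W(0)|}\ \ge\ \log\frac{|W_B(t)|}{|W(0)|}\ \ge\ (M_p-\delta)\,t-K .
\end{equation}
Consequently the margins satisfy
\begin{align}
\max_\mu y^\mu F(x^\mu)&\le\frac{\alpha}{2\tau}\max_\mu|X^\mu|\,\big(|W(t)|^2+|W(0)|^2\big)\le K\alpha\,e^{2M_pt},\label{eq:max}\\
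\frac1p\sum_\mu y^\mu F(x^\mu)&=\frac{\alpha}{2\tau}\Big[Q(W)\,|W|^2\Big]_0^t\ge\frac{\alpha}{K}\,e^{2(M_p-\delta)t}\qquad\text{if }t\ge K.\label{eq:mean}
\end{align}
The largest margin equals one at $t^\star$, and the mean margin is below one before $t^\star$. For $\alpha\le1$ we deduce
\[
\frac{\log(1/\alpha)}{2M_p}-K\le t^\star\le\frac{\log(1/\alpha)}{2(M_p-\delta)}+K .
\]
As $\delta$ is arbitrary, this proves the first limit. The second follows from \eqref{eq:chain} at $t=t^\star/2$.
\end{proof}

\subsection{Proof of the compression law}

By \eqref{eq:noise} and Lemma~\ref{lem:gap}, there are $C_0,c>0$ such that, for large $p$, the training set satisfies
\[
\eta\le C_0/\sqrt p\qquad\text{and}\qquad M_p\ge m_p+c/p
\]
with probability at least $1-\varepsilon/2$. We work on this event. We take $p$ so large that $\eta\le\Delta/4$, which also gives $m_p\ge m/2$.

Call a set of neurons \emph{fast} if it has $Q\ge M_p-c/(2p)$. For a fast set, the first inequality in \eqref{eq:key} yields
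\[
\frac{c}{2p}+\frac m4\,r_\perp^2\ \le\ \frac{3C_0}{\sqrt p}\,r_\perp .
\]
Dropping either term on the left, we find
\[
\frac{c}{6C_0\sqrt p}\le r_\perp\le\frac{12\,C_0}{m\sqrt p}.
\]
Since $Q\ge m-\eta$, the second inequality in \eqref{eq:key} gives $\Delta/4\le r_\parallel\le1$. The amplification factor of every fast set thus lies between $\sqrt p/C$ and $C\sqrt p$, with $C$ independent of $p$.

Now fix $p$, apply Lemma~\ref{lem:flow} to each training set in our event, and average by dominated convergence. For large $h$ and small $\alpha$, outside a further event of probability $\varepsilon/2$, we have
\[
M_p-Q(W(t))\le\frac{\varepsilon c}{2p}\quad\text{on }[t^\star/2,t^\star],
\qquad\text{and}\qquad
\Big|\frac{2M_p\,t^\star}{\log(1/\alpha)}-1\Big|\le\frac\varepsilon2 .
\]
The whole network is then fast, which proves the bounds on $\Lambda$. The quantity $M_p-Q(W)$ is the weighted average of the nonnegative numbers $M_p-Q(W_n)$. By Markov's inequality, the neurons that are not fast carry at most a fraction $\varepsilon$ of $|W|^2$. Finally, $|M_p-m|\le4C_0/\sqrt p$ gives the statement on $t^\star$ when $p_0$ is large. \qed

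\section{Stripe model}\label{sec:stripe}

Theorem~\ref{thm:main} describes the neurons that dominate the network. For $d_\parallel=1$, the analysis of \cite{PPGTW} also describes a neuron near any stable fixed point, dominant or not. We recover this description by a linearization. The system \eqref{eq:flow} is invariant under $(y,\beta)\to(-y,-\beta)$, so we only treat $\beta>0$.

Let $v=(v_1,0,v_b)$ be a unit vector with $v_1\ne0$. Its kink lies at $z=-\sqrt d\,v_b/v_1$, and we suppose that $y$ is constant near $z$. We call $v$ a \emph{stable fixed point} if $\gamma=G(v)>0$ and if, along the unit circle of $V$, the function $G$ has zero derivative and negative second derivative at $v$. This requires stability along the informative axis only. With $\varphi$ the standard normal density, we set
\[
k=\frac{y(z)\varphi(z)}{|v_1|},\qquad D=\mathbb P(v\cdot X>0),\qquad
Z_p=\frac1{\sqrt p}\sum_\mu y^\mu x^\mu_\perp\,\one[v\cdot X^\mu>0].
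\]
By the central limit theorem, $Z_p$ converges in law to $\mathcal N(0,D\,I_{d-1})$.

\begin{theorem}\label{thm:stripe}
Every stable fixed point satisfies $k<\gamma/d$, and there are $\rho,K>0$ such that the following holds. Consider the neurons that satisfy $\big|w/|w|-v\big|\le\rho$ and $\beta\ge|w|/2$ at some time $t_0$. Uniformly over these neurons and over $t_0+K\log p\le t\le t^\star$, both $\beta$ and $|w|$ grow at the exponential rate $\gamma+o_P(1)$, and
\[
\sqrt p\ \frac{\omega_\perp}{|\omega_1|}=\frac{Z_p}{|v_1|(\gamma-k)}+o_P(1).
\]
In particular, the limit law of $\lambda/\sqrt p$ is that of $|v_1|(\gamma-k)\sqrt{(d-1)/(D\chi^2_{d-1})}$. If $G_p$ is replaced by $G$, then $\lambda$ diverges at least exponentially in time.
\end{theorem}

In the notation of \cite{PPGTW}, $|C_1^\pm(z^\star)|=\gamma|v_1|$, and the condition checked numerically there reads $k<\gamma$.

\begin{proof}
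\emph{Stability.} By symmetry and homogeneity, $\nabla G(v)=\gamma v$. We differentiate $\nabla G(w)=\E\big[yX\one[w\cdot X>0]\big]$ at $v$. Given $x_\perp$, the integral over $x_1$ depends on $w$ only through its endpoint $-(\omega_\perp\cdot x_\perp+\sqrt d\,b)/\omega_1$. The difference quotients are dominated by a multiple of $1+|x_\perp|^2$. Hence
\[
\nabla^2G(v)=k\,\E\big[XX^{T}\,\big|\,x_1=z\big]=k\,(\nu\nu^{T}+P_\perp),
\]
where $\nu=(z,0,\sqrt d)$ is orthogonal to $v$, and $P_\perp$ projects on the uninformative directions.

The matrix $A=\gamma I-\nabla^2G(v)$ has eigenvalue $\gamma$ along $v$, eigenvalue $\gamma-k(z^2+d)$ along $\nu$, and eigenvalue $\gamma-k$ on the uninformative directions. The second one is minus the second derivative of $G$ along the circle, so it is positive. Thus $k<\gamma/d$, and $A$ is positive definite. Let $2a$ be its smallest eigenvalue.

\emph{Relaxation.} Put $u=w/|w|$ and $q=\beta/|w|$. From \eqref{eq:flow},
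\[
\frac{d}{dt}\log|w|=q\,G_p(u),\qquad \dot q=G_p(u)(1-q^2),\qquad \dot u=q\,(I-uu^{T})\nabla G_p(u).
\]
Expanding $\nabla G$ at $v$, and using $v\cdot(u-v)=-|u-v|^2/2$, we get
\begin{equation}\label{eq:lin}
\dot u=q\,\big[-A(u-v)+o(|u-v|)+(I-uu^{T})N_p(u)\big].
\end{equation}
Choose $\rho<|v_1|/2$ so small that, for $|u-v|\le\rho$, the remainder is at most $a|u-v|$ and $G(u)\ge3\gamma/4$. With probability tending to one, $\eta<\min(a\rho,\gamma/4)$. While $u$ stays in this ball we then have $G_p(u)\ge\gamma/2$, so $q$ stays at least $1/2$ and tends exponentially to one. Moreover $\frac{d}{dt}|u-v|\le q\,(\eta-a|u-v|)$. Hence $u$ never leaves the ball, and
\[
|u-v|\le\rho\,e^{-a(t-t_0)/2}+\eta/a .
\]
This gives the growth rates, and with $\eta=0$ it gives the last claim.

For $t\ge t_0+(\log p)/a$ we have $|u-v|=\mathcal O_P(p^{-1/2})$. By \eqref{eq:noise}, the uninformative part of \eqref{eq:lin} then becomes
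\[
\dot u_\perp=q\,\big[-(\gamma-k)\,u_\perp+Z_p/\sqrt p+o_P(p^{-1/2})\big],
\]
with an error that is uniform over times and neurons. After a further time $(\log p)/a$, this linear equation gives $\sqrt p\,u_\perp=Z_p/(\gamma-k)+o_P(1)$. Dividing by $|u_1|=|v_1|+o_P(1)$ completes the proof, with $K=2/a$.
\end{proof}

When the dominant fixed points are of this kind, the compression law already holds at a fixed width and for $\alpha$ polynomially small in $p$. We show this in Appendix~\ref{app:width}.

\section{Conclusion}

The law $\Lambda\sim\sqrt p$ results from a balance between two effects on the growth rate of the weights. Uninformative weights of relative size $r$ lower it by an amount of order $r^2$, because a bias does the same job with less norm. They raise it by an amount of order $r/\sqrt p$, because they can fit sample noise. Training selects the fastest growth, and so $r\sim1/\sqrt p$. The shape of the boundary between labels only affects the constants.

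Two questions raised by \cite{PPGTW} are left open. The first is to follow the compression after $t^\star$. The set of points that contribute to the loss then depends on $x_\perp$ through the predictor, and the identity behind Lemma~\ref{lem:bias} is no longer exact. The second is to establish the predicted learning curve exponents, which requires control of the decision boundary at the end of training.

\appendix

\section{The assumption on the labels}\label{app:H}

\begin{lemma}
Assumption \eqref{eq:H} holds if $\E y=0$, and also if $\E[yx]\ne0$.
\end{lemma}

\begin{proof}
Suppose that $\E y=0$ and that \eqref{eq:H} fails. Then $m=0$, so $\E[y\,(\omega\cdot x_\parallel-a)_+]=0$ for all $\omega$ and $a$. Differentiating twice in $a$, in the sense of distributions, shows that every one-dimensional projection of the signed measure $y(x_\parallel)\,\mathbb P(dx_\parallel)$ vanishes. Its Fourier transform then vanishes too, which contradicts $|y|=1$.

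Suppose now that $\E[yx]\ne0$. At the constant neuron $w=(0,0,1)$ we have $|G(w)|=\sqrt d\,|\E y|$. The gradient of $G$ along the unit sphere of $V$ at this point is $\E[yx_\parallel]\neq0$. Hence $|G|$ takes larger values nearby.
\end{proof}

The assumption cannot simply be removed. Take $y\equiv1$ and $d_\parallel=d_\perp=1$. Exchanging the two coordinates leaves the problem unchanged and turns $\Lambda$ into $1/\Lambda$, so the compression law fails.

\section{Stripe model at fixed width}\label{app:width}

\begin{corollary}
Let $d_\parallel=1$. Suppose that every maximizer of $|G|$ on the unit circle of $V$ is a stable fixed point, for $y$ or for $-y$. For every $\varepsilon>0$ there are $h_0$, $C$ and $K'$ such that, for each fixed $h\ge h_0$, all large $p$ and all $\alpha\le p^{-K'}$, we have $\sqrt p/C\le\Lambda(t^\star)\le C\sqrt p$ with probability at least $1-\varepsilon$.
\end{corollary}

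\begin{proof}
The maximizers are isolated, so there are finitely many. Let $Q_\infty$ be defined as $Q$, with $G$ in place of $G_p$. Then $|Q-Q_\infty|\le\eta$. The proof of Lemma~\ref{lem:bias} applies to $Q_\infty$ with $\eta=0$. It shows that a single neuron has $Q_\infty\le m$, with equality only if $w/|w|$ is one of the maximizers and $\beta=|w|\operatorname{sign}G(w)$. By compactness there is $\delta\in(0,m/4)$ such that, when $\eta\le\delta/2$, every neuron with $Q\ge m-4\delta$ meets the hypothesis of Theorem~\ref{thm:stripe} at one of the maximizers.

Choose $h_0$ so that, with probability at least $1-\varepsilon/2$, some neuron starts with $Q_\infty\ge m-\delta/2$. We also assume $\eta\le\delta/2$, which has probability tending to one. By \eqref{eq:mono}, this neuron grows by a factor at least $e^{(m-\delta)t}$. As in \eqref{eq:chain} and \eqref{eq:mean}, it follows that $t^\star<\infty$. Since $\max_\mu|X^\mu|=\mathcal O_P(\sqrt p)$, the first inequality in \eqref{eq:max} gives $t^\star\ge(K'-1)(\log p)/(4m)$ with probability tending to one.

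A neuron with $Q<m-4\delta$ at time $t^\star/2$ had a rate below $m-4\delta$ until then, and has a rate at most $m+\delta$ afterwards. By time $t^\star$ it has grown by a factor at most $e^{(m-3\delta/2)t^\star}$. For large $K'$, its norm is thus $o_P(p^{-1/2})$ times that of the neuron above, and it is negligible in both sums that define $\Lambda$. Theorem~\ref{thm:stripe} applies to all the other neurons with $t_0=t^\star/2$. It involves finitely many vectors $Z_p$, each with a nondegenerate Gaussian limit. The bounds on $\Lambda(t^\star)$ follow.
\end{proof}

\end{document}
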